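# A Short Proof of the Mutual Information Formula for Semi-martingale Channels with Finite-Energy Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Venkat and Weissman expressed the mutual information across a semi-martingale channel with feedback as a causal filtering loss. We give a short, self-contained proof from basic Itô calculus. Girsanov's theorem, Novikov-type criteria, uniqueness in law and martingale representation are not used. Instead, two inequalities $\mathbb E[p/L]\le1$ and $\mathbb E[L/p]\le1$ identify a likelihood ratio $p$ with an explicit exponential $L$. We assume that the input has finite expected energy (squared drift plus Hellinger energy of the jump intensity) and that the expected number of jumps is finite. Both conditions follow from the original hypotheses. One further limit removes the second condition.

## I. Introduction

Let $\alpha$ be a message and $Y^T=\{Y_t:0\le t\le T\}$ a channel output. Their mutual information is the mean of the information density,

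$$
I(\alpha;Y^T)=\mathbb E\,\imath,\qquad \imath=\ln\frac{dP_{\alpha Y}}{d(P_\alpha\times P_Y)}(\alpha,Y^T),
$$

and is infinite if the derivative does not exist. For the white Gaussian channel, Duncan [1] showed that it is proportional to the causal mean squared error. Kadota, Zakai and Ziv [2] allowed feedback. Point processes obey a parallel formula with a different loss [3], [4, Thm. 19.11], and Grigelionis [5] studied locally infinitely divisible processes.

Jiao, Venkat and Weissman [6, Thm. 1] gave one formula for channels whose input controls both the drift and the jump intensity of a Lévy noise. The purpose of this paper is to simplify its proof. Three lines of earlier work are relevant.

*1) Change of measure.* The classical plan, which we keep, writes $e^{\imath}$ as a quotient of two likelihood ratios relative to the noise. One is an exponential of the input. The other is the same exponential of the filtered input, as in Kailath's estimator-correlator formula [7]. The difficulty is to prove that these exponentials are the likelihood ratios.

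For each of them, [6] invokes a uniform integrability criterion and a Girsanov theorem from [8], followed by an assumed local uniqueness property. The general theory is in [9, Chap. III]. For finite alphabets observed at Poisson times, the likelihood can instead be factored directly, as Gorle and Weissman do in [10].

*2) Entropy identities.* Föllmer's formula [11] gives relative entropy with respect to the noise as an expected energy. Lehec [12] gives a short account for Brownian motion, and Léonard [13] also treats jumps. Both use changes of measure and stopping. Subtracting two such identities gives the mutual information when the entropies are finite. This does not cover [6, Thm. 1], whose hypotheses allow both to be infinite: take a deterministic integrable intensity $\lambda$ with $\int\lambda\ln\lambda=\infty$.

*3) Log-optimal betting.* A numéraire is a payoff $L$ such that $\mathbb E[L'/L]\le1$ for every competing payoff $L'$ [14], [15]. It is unique, and in testing a simple hypothesis it is the likelihood ratio [16, Sec. 2]. We borrow this uniqueness argument. We also borrow the logarithmic transform of the backward equation from stochastic control [17], [18].

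Combining these two known ideas gives the following.

1. We prove the formula of [6] for inputs with finite expected energy and a finite expected number of jumps. This includes the full statement of [6, Thm. 1]. The proof never has to show that an exponential local martingale is a martingale, or that characteristics determine a law.
2. A short additional argument gives the formula for every Lévy measure, assuming only finite expected energy.

Section II describes the model, Section III states the results, and Section IV proves them. Section V compares the argument with the original one.

## II. Preliminaries

### A. Semi-martingale Channels

Fix $T\in(0,\infty]$, an SNR $\gamma>0$, and a measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$ with $\int(1\wedge z^2)\,\nu(dz)<\infty$. Put $m(ds,dz)=ds\,\nu(dz)$. Integrals without limits run over $(0,T]$ or $(0,T]\times\mathbb R_0$.

We work with a filtration $\mathbb F$ satisfying the usual hypotheses. The message $\alpha$ is $\mathcal F_0$-measurable, with values in any measurable space. The output $Y$ is adapted and càdlàg, with jump measure $\mu$, and $\mathcal F^Y_t=\sigma(Y_s:s\le t)$.

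For a random object $\xi$, a *predictable functional* of $(\xi,Y)$ is a process $H_s(\xi,Y)$ with $H$ measurable for the $\sigma$-algebra generated by the sets $(s,t]\times F$. Here $F$ is a measurable set of pairs $(a,y)$ determined by $a$ and the path $y$ up to time $s$. Finite linear combinations of the indicators of these sets are *step functionals*. For functionals that also depend on $z$, we take the product with the Borel $\sigma$-algebra.

The input consists of predictable functionals $\beta_s$ and $\lambda_{s,z}\ge0$ of $(\alpha,Y)$. In the channel of [6], $\mu$ has $\mathbb F$-compensator $\gamma\lambda\,dm$, and

$$
Y_t=U_t+\gamma\int_0^t\!\!\int_{|z|<1}z(\lambda-1)\,dm+\int_0^t\!\!\int_{|z|<1}z\,(d\mu-\gamma\lambda\,dm)+\int_0^t\!\!\int_{|z|\ge1}z\,d\mu, \tag{1}
$$

where $U_t=\sqrt\gamma\int_0^t\beta_s\,ds+W_t$ and $W$ is an $\mathbb F$-Brownian motion.

**Assumption 1.**

- (a) *Finite expected energy:* $\mathbb E\big[\int\beta^2ds+\int(1-\sqrt\lambda)^2dm\big]<\infty$.
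- (b) *Finite expected number of jumps:* $\mathbb E\int\lambda\,dm<\infty$.

### B. Causal Filters

The causal estimates are $\hat\beta_s=\mathbb E[\beta_s\mid\mathcal F^Y_{s-}]$ and $\hat\lambda_{s,z}=\mathbb E[\lambda_{s,z}\mid\mathcal F^Y_{s-}]$. We use their predictable versions. These are obtained by conditioning $\beta$ and $\lambda$, under $ds\times P$ and $m\times P$, on the predictable functionals $H$ of $Y$ alone. Thus, whenever the integrals exist,

$$
\mathbb E\int H\hat\beta\,ds=\mathbb E\int H\beta\,ds,\qquad \mathbb E\int H\hat\lambda\,dm=\mathbb E\int H\lambda\,dm. \tag{2}
$$

To see that these are versions for almost every $(s,z)$, take $H=\mathbf 1_F\mathbf 1_{\{s>r\}}\phi(s,z)$, with $\phi$ deterministic, $r$ rational and $F$ in a countable algebra generating $\mathcal F_r^Y$.

### C. Facts from Stochastic Calculus

We use the Itô isometry and the following textbook facts [9, Chaps. I–II].

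- If $X$ is a continuous semi-martingale $X^c$ plus finitely many jumps, and $v\in C^{1,2}$, then Itô's formula reads
$$dv(t,X_t)=\partial_tv\,dt+\partial_xv\,dX^c_t+\tfrac12\partial_x^2v\,d[X^c]_t+\Delta v(t,X_t).$$
- The integral of a locally bounded predictable process against a martingale is a local martingale.
- A nonnegative local martingale started at $1$ is a supermartingale.

Natural filtrations are augmented when we integrate. This preserves continuous martingales and compensators.

## III. Main Results

### A. The Mutual Information Formula

Let $\ell_{\mathcal G}(x,y)=\frac12(x-y)^2$ and $\ell_{\mathcal P}(x,y)=x\ln(x/y)-x+y$, with $\ell_{\mathcal P}(0,y)=y$.

**Theorem 1.** *Under Assumption 1,*

$$
I(\alpha;Y^T)=\gamma\left[\int_0^T\mathbb E\,\ell_{\mathcal G}(\beta_s,\hat\beta_s)\,ds+\int_0^T\!\!\int_{\mathbb R_0}\mathbb E\,\ell_{\mathcal P}(\lambda_{s,z},\hat\lambda_{s,z})\,\nu(dz)\,ds\right] \tag{3}
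$$

*as an identity in $[0,\infty]$.*

This contains [6, Thm. 1]. Item 3 of [6, Assumption 1] bounds the random variable in (a) by a constant, and item 4 includes (b). We do not need the other conditions imposed there, namely $(\tau_n)$-uniqueness, integrability at every fixed time, and $\mathbb E\int\lambda|\ln(\lambda/\hat\lambda)|\,dm<\infty$.

### B. Infinite Lévy Measures

Since $1\le2\lambda+2(1-\sqrt\lambda)^2$, Assumption 1 implies

$$
\nu(\mathbb R_0)<\infty. \tag{4}
$$

The hypotheses of [6, Thm. 1] therefore imply (4) too. The next result, which is not needed to recover that theorem, lifts the restriction.

**Theorem 2.** *For any Lévy measure $\nu$, identity (3) holds in $[0,\infty]$ under Assumption 1(a) alone.*

## IV. Proofs

Replacing $(\beta,\nu)$ by $(\sqrt\gamma\beta,\gamma\nu)$, we take $\gamma=1$. We also take $T<\infty$. The case $T=\infty$ then follows by monotone convergence, since $I(\alpha;Y^t)\uparrow I(\alpha;Y^\infty)$ [19, Chap. 2].

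Until Section IV-C, Assumption 1 is in force. By (4), after adding a deterministic linear function to $Y$, equation (1) becomes

$$
Y_t=U_t+\sum_{s\le t}\Delta Y_s,
$$

with finitely many jumps. The corresponding noise $N$ is a Brownian motion plus an independent compound Poisson process with Lévy measure $\nu$. Let $P_0$ be its law.

### A. The Likelihood Ratio

Let $Y$ be adapted to a filtration $\mathbb G$. A *bet* is a $\mathbb G$-predictable pair $(h_s,k_{s,z})$ with $k\ge0$ and $\mathbb E[\int h^2ds+\int k\,dm]<\infty$. Its *payoff* is

$$
L(h,k)=\exp\Big(\int h\,dU-\frac12\int h^2ds+\int\ln k\,d\mu-\int(k-1)\,dm\Big).
$$

We say that a bet $(b,\rho)$ gives the *rates* of $Y$ in $\mathbb G$ if $B_t=U_t-\int_0^tb\,ds$ is a $\mathbb G$-martingale with $[B]_t=t$, and

$$
\mathbb E\int H\,d\mu=\mathbb E\int H\rho\,dm\qquad\text{for all $\mathbb G$-predictable }H\ge0. \tag{5}
$$

Fix such rates and write $L=L(b,\rho)$. By (5), almost surely no jump falls in $\{\rho=0\}$, so $0<L<\infty$. Fix also a $\mathcal G_0$-measurable random object $\xi$, and put $R=P_\xi\times P_0$.

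First, no bet does better than the true rates.

**Lemma 1.** *Every bet satisfies $\mathbb E[L(h,k)/L\mid\mathcal G_0]\le1$.*

*Proof.* Let $q=k/\rho$ where $\rho>0$, and $q=0$ elsewhere. Set

$$
S_t=\exp\Big(\int_0^t(h-b)\,dB-\frac12\int_0^t(h-b)^2ds+\int_0^t\!\!\int\ln q\,d\mu-\int_0^t\!\!\int(q-1)\rho\,dm\Big).
$$

Since $dU=dB+b\,ds$ and $q\rho\le k$, we have $L(h,k)/L\le S_T$. Each jump multiplies $S$ by $q$, so Itô's formula between jumps gives $dS=S_-\,dM$, where

$$
M_t=\int_0^t(h-b)\,dB+\int_0^t\!\!\int(q-1)(d\mu-\rho\,dm).
$$

By (5) and $|q-1|\rho\le k+\rho$, the process $M$ is a martingale. Hence $S$ is a nonnegative local martingale started at $1$, and so a supermartingale. ∎

Next, smooth positive functions of an increment of $Y$ are multiples of payoffs. This extends Lemma 1 to all functions of the path.

**Lemma 2.** *Every measurable $g\ge0$ satisfies*

$$
\mathbb E\big[g(\xi,Y)/L\big]\le\int g\,dR. \tag{6}
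$$

*Proof.* Let $f$ be smooth and bounded, with bounded derivatives and $\inf f>0$. Given $t_0<t_1$, the function $u(t,x)=\mathbb Ef(x+N_{t_1-t})$ solves the backward equation

$$
\partial_tu+\tfrac12\partial_x^2u+\int\big(u(t,x+z)-u(t,x)\big)\,\nu(dz)=0,
$$

by Itô's formula for $N$. Put $X_t=Y_t-Y_{t_0}$ and define a bounded bet by

$$
h_t=\frac{\partial_xu(t,X_{t-})}{u(t,X_{t-})},\qquad k_{t,z}=\frac{u(t,X_{t-}+z)}{u(t,X_{t-})}\qquad(t_0<t\le t_1),
$$

with $(h,k)=(0,1)$ at other times. Itô's formula and the backward equation give

$$
d\ln u(t,X_t)=h\,dU-\tfrac12h^2dt+\int\ln k\;\mu(dt,dz)-\int(k-1)\,\nu(dz)\,dt.
$$

Integrating, we get $f(Y_{t_1}-Y_{t_0})=\mathbb Ef(N_{t_1}-N_{t_0})\cdot L(h,k)$.

Payoffs of bets on disjoint time intervals multiply, and $N$ has independent increments. So Lemma 1 gives (6) for

$$
g(a,y)=\mathbf 1_F(a)\prod_{j=1}^nf_j(y_{t_j}-y_{t_{j-1}}),\qquad 0=t_0<\dots<t_n\le T,
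$$

with $F$ measurable and each $f_j$ as above. In particular $\mathbb E[1/L]\le1$, and by dominated convergence the $f_j$ may be indicators of intervals.

Now (6) is an inequality between two finite measures, so it passes to finite disjoint unions and monotone limits of sets. The monotone class theorem extends it first to all events determined by $\xi$ and a fixed finite grid, and then to all events. ∎

**Lemma 3.** *If $b$ and $\rho$ are predictable functionals of $(\xi,Y)$, then $P_{\xi Y}$ has a density $p$ with respect to $R$, and $p(\xi,Y)=L$ almost surely.*

*Proof.* Since $1/L>0$, (6) shows that $P_{\xi Y}\ll R$. Write $p$ also for $p(\xi,Y)$, which is almost surely positive. Taking $g=p$ in (6) gives $\mathbb E[p/L]\le1$.

Choose step functionals $h_n\to b$ in $L^2(ds\times P)$. The integral $\int h_n\,dU$ is a finite sum, so $L(h_n,\rho\wedge n)$ is a function $g_n(\xi,Y)$ defined path by path. It tends to $L$ in probability: the Brownian terms converge by the Itô isometry and the Cauchy–Schwarz inequality, and the jump terms converge almost surely.

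Under $R$ the path has rates $(0,1)$, and $L(0,1)=1$. Lemma 1 under $R$ therefore gives $\int g_n\,dR\le1$. By Fatou's lemma,

$$
\mathbb E[L/p]\le\liminf_n\mathbb E[g_n(\xi,Y)/p]\le\liminf_n\int g_n\,dR\le1.
$$

Thus $\mathbb E[p/L+L/p]\le2$. Since $x+1/x>2$ for positive $x\ne1$, we conclude that $p=L$ almost surely. ∎

### B. Proof of Theorem 1

By definition, $Y$ has rates $(\beta,\lambda)$ in $\mathbb F$. In its own filtration it has rates $(\hat\beta,\hat\lambda)$, by the usual innovations argument. Indeed, this pair is a bet by Jensen's inequality. For $F\in\mathcal F_s^Y$, (2) gives

$$
\mathbb E[\mathbf 1_F(U_t-U_s)]=\mathbb E\Big[\mathbf 1_F\int_s^t\beta_r\,dr\Big]=\mathbb E\Big[\mathbf 1_F\int_s^t\hat\beta_r\,dr\Big],
$$

so $U_t-\int_0^t\hat\beta\,ds$ is a martingale. It has the same quadratic variation as $W$. The second identity in (2) gives (5) with $\rho=\hat\lambda$.

Apply Lemma 3 in $\mathbb F$ with $\xi=\alpha$, and in the filtration of $Y$ with $\xi$ constant. Almost surely,

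$$
\frac{dP_{\alpha Y}}{d(P_\alpha\times P_0)}(\alpha,Y)=L(\beta,\lambda),\qquad \frac{dP_Y}{dP_0}(Y)=L(\hat\beta,\hat\lambda)>0.
$$

The integral $\int\hat\beta\,dU$ is the same in both filtrations, being the limit of the same finite sums. Dividing and substituting $dU=dW+\beta\,ds$ gives

$$
\imath=\int(\beta-\hat\beta)\,dW+\frac12\int(\beta-\hat\beta)^2ds+\int\ln\frac{\lambda}{\hat\lambda}\,d\mu-\int(\lambda-\hat\lambda)\,dm. \tag{7}
$$

We set the logarithm to $0$ on $\{\lambda\hat\lambda=0\}$. By (2) and (5), this set is almost surely null for both $\mu$ and $\lambda\,dm$.

The first term of (7) has mean zero, and the second and fourth are integrable. Apply (5) to the positive and negative parts of the logarithm in the third. The negative part has finite mean because $\lambda\ln^+(\hat\lambda/\lambda)\le\hat\lambda$. So the third term has mean $\mathbb E\int\lambda\ln(\lambda/\hat\lambda)\,dm\in(-\infty,\infty]$. Adding the four means gives (3). ∎

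### C. Proof of Theorem 2

Let $Z_n=(0,T]\times\{|z|>1/n\}$, and let $Y^{(n)}$ be $U$ plus the jumps in $Z_n$. By (1),

$$
Y^{(n)}_t-t\int_{1/n<|z|<1}z\,\nu(dz)\longrightarrow Y_t\quad\text{in probability}.
$$

Hence $Y$ and $(U,\mu)$ generate the same filtration up to null sets, and we may regard $(U,\mu)$ as the output. Now $P_0$ is the law of a Brownian motion and an independent Poisson measure with intensity $m$.

Let $(b,\rho)$ be either $(\beta,\lambda)$ or $(\hat\beta,\hat\lambda)$, with the filtration and the $\xi$ used for it in Section IV-B. Both pairs satisfy Assumption 1(a), the second by Jensen's inequality. Since $m(Z_n)<\infty$ and $\rho\le2+2(1-\sqrt\rho)^2$, the process $Y^{(n)}$ has rates $(b,\rho|_{Z_n})$ in that filtration. Let $L_n$ be their payoff, with the jump integrals restricted to $Z_n$.

*Convergence.* Put $G=\{\frac12\le\rho\le2\}$, and let $C$ denote an absolute constant. Off $G$ we have $1+\rho\le C(1-\sqrt\rho)^2$. So almost surely $G^c$ contains finitely many jumps, none with $\rho=0$, and $\int_{G^c}|\rho-1|\,dm<\infty$. On $G$, the jump terms of $\ln L_n$ equal

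$$
\int_{G\cap Z_n}\ln\rho\,(d\mu-\rho\,dm)+\int_{G\cap Z_n}\ell_{\mathcal P}(\rho,1)\,dm.
$$

There $\rho\ln^2\rho+\ell_{\mathcal P}(\rho,1)\le C(1-\sqrt\rho)^2$. The first integral therefore converges in $L^2$, by the isometry for compensated jump integrals, and the second converges in $L^1$. Hence $L_n$ converges in probability to some $L\in(0,\infty)$.

*Identification.* If $g\ge0$ depends only on $(\xi,Y^{(j)})$, Lemma 2 gives $\mathbb E[g/L_n]\le\int g\,dR$ for $n\ge j$. Fatou's lemma and the monotone class theorem give (6) for $L$ and every $g\ge0$.

As in the proof of Lemma 3, each $L_n$ is a limit in probability of nonnegative functions of $(\xi,U,\mu)$ with $R$-integral at most $1$. So is $L$. That proof used only this property and (6), so $L$ is again the likelihood ratio. Consequently $\imath_n\to\imath$ in probability, where $\imath_n$ is the right side of (7) with the jump integrals restricted to $Z_n$.

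*Expectations.* By the computation following (7), $\mathbb E\,\imath_n$ increases to the right side $J$ of (3). For $j\le n$, apply Lemma 1 to $Y^{(n)}$ in $\mathbb F$, with the bets $(\hat\beta,\hat\lambda)$ and $(\beta,\lambda\mathbf 1_{Z_j}+\hat\lambda\mathbf 1_{Z_n\setminus Z_j})$. This gives

$$
\mathbb Ee^{-\imath_n}\le1,\qquad \mathbb Ee^{\imath_j-\imath_n}\le1.
$$

The first bound makes the negative parts of the $\imath_n$ uniformly integrable, so Fatou's lemma gives $\mathbb E\,\imath\le J$. The second gives $\mathbb Ee^{\imath_j-\imath}\le1$. Since $\imath_j\le\imath+e^{\imath_j-\imath}-1$, we get $\mathbb E\,\imath_j\le\mathbb E\,\imath$ for every $j$, and so $J\le\mathbb E\,\imath$. ∎

## V. Concluding Remarks

The likelihood ratio formula in Lemma 3 is classical, and the simplification lies in its proof. In [6], each exponential is used to build a new probability measure, whose characteristics are computed and whose law is then identified. Here the exponential is compared with the law that is already given. Two inequalities suffice, and both come from Lemma 1. Theorem 2 shows that the method does not depend on the finiteness in (4). We have not compared its hypothesis with those of [5] and claim no priority for its statement.

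The argument also avoids a step of [6] that fails as written. To apply the uniform integrability criterion a second time, [6, Sec. IV] asserts that an almost sure bound $V$ on the input energy also bounds the energy of the filter. Take $\nu=0$, $\gamma=1$, $T=2$, $\alpha$ uniform on $\{1,2\}$, and $\beta_s=\mathbf 1_{(\alpha-1,\alpha]}(s)$, so that $V=1$. With $\sigma(x)=1/(1+e^{-x})$, Bayes' rule gives

$$
\hat\beta_s=\sigma(Y_s-s/2)\ \text{ on }(0,1],\qquad \hat\beta_s=\sigma(Y_s-2Y_1+1-s/2)\ \text{ on }(1,2].
$$

Along the path with slope $K$ on $[0,1]$ and slope $K^2$ on $[1,2]$, the energy $\int\hat\beta^2ds$ tends to $2$ as $K\to\infty$. This energy is continuous in the uniform norm, and the law of $Y$ has full support among continuous paths started at $0$. So it exceeds $V$ with positive probability. The bound does hold in expectation, which is all that the present proof needs, and the statement of [6, Thm. 1] is unaffected.
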